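# Incremental PCA as Repeated Distillation: A Fixed Teacher Rank Recovers Batch PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental PCA adds each new sample to a low-rank matrix and then discards the smallest eigenvalue. The method is accurate in practice, but it can converge to the wrong subspace, and it has lacked a general guarantee even on i.i.d. data. We give one. Each truncation resembles a step of knowledge distillation, with a rank-$r$ teacher and a rank-$k$ student. For samples in the unit ball, we prove that teacher rank $\Theta(\varepsilon^{-1}\log(1/(\varepsilon\delta)))$ is necessary and sufficient to keep the covariance error below $\varepsilon$ at all times with probability $1-\delta$. On the same event, if the $k$-th eigenvalue $\lambda_k$ is at least $16\varepsilon$ and exceeds the next one, the student converges to the exact principal subspace. Its asymptotic squared error is within a factor $1+O(\varepsilon/\lambda_k)$ of batch PCA. The required rank does not depend on the dimension, the length of the stream, or the spectral gap.

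## 1 INTRODUCTION

Incremental principal component analysis, also called the incremental SVD, summarizes a stream of vectors by a matrix of rank $r$. It adds the outer products of new samples to this matrix and keeps the top $r$ eigencomponents (Hall et al., 1998; Levy and Lindenbaum, 2000; Brand, 2002; Ross et al., 2008). It has no step size to tune, and it is a standard way to compute principal components of data that do not fit in memory.

Experiments and theory give opposite verdicts on the method. It is among the most accurate streaming algorithms in empirical comparisons (Arora et al., 2012; Desai et al., 2016; Cardot and Degras, 2018). Yet it fails on adversarially ordered streams (Desai et al., 2016). When it keeps only as many components as it must report, it can also converge to the wrong answer on i.i.d. streams (Arora et al., 2012, 2013). These failures motivated modified algorithms and left a question about the original: does keeping a fixed number of extra components make it correct on an i.i.d. stream of unlimited length, and if so, how many are needed?

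We answer this question. The setting resembles that of Xie, Schmidt, and Duchi (2026). In their models of distillation, a student fit to a larger, optimally fit teacher reaches the same solution as a student fit to the original target. Their matrix model takes the teacher to be the best rank-$r$ approximation. Incremental PCA builds such a teacher at every step, and uses it in place of all past data.

A single replacement is harmless to a student of rank $k\le r$. The difficulty is that the teacher keeps changing, so a piece discarded earlier may matter to a later student, and the total discarded mass can grow linearly in time. We show that the teacher's optimality condition still controls what the student loses. We prove the following.

- **The teacher's error.** Under a moment condition that covers bounded and Gaussian data, a fixed rank keeps the teacher within $\varepsilon$ of the sample covariance at all times (Theorem 3.1). For unit vectors, this matches the guarantee of Frequent Directions up to one logarithm.
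- **The student's error.** Along a leading eigenvector, the energy discarded in $t$ steps is only $O(\log t)$ (Theorem 4.1). The student therefore has the same limit as batch PCA and nearly the same asymptotic error (Theorem 4.2).
- **Lower bounds.** For bounded data, the rank in Theorem 3.1 is optimal up to a constant, including its logarithm (Theorem 5.1). A bound on the second moment alone does not suffice (Theorem 5.2).

## 2 PRELIMINARIES

We define the algorithm and isolate the property of the teacher on which our upper bounds rest.

### 2.1 Incremental PCA

Let $x_1,x_2,\ldots$ be i.i.d. copies of a random vector $x\in\mathbb R^d$, and let $\Sigma=\mathbb E[xx^T]$. Fix a teacher rank $r$ and a batch size $b\ge1$. Starting from $M_0=0$, the algorithm computes

$$
N_t=M_{t-1}+x_tx_t^T,\qquad
M_t=\begin{cases}[N_t]_r&\text{if } b\text{ divides }t,\\ N_t&\text{otherwise,}\end{cases}
$$

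where $[N]_r$ is a best rank-$r$ Frobenius approximation of $N$. Our upper bounds hold for any way of breaking ties that does not look at future samples. The classical algorithm has $b=1$. When $b$ is a constant fraction of $r$, the memory and the amortized time per sample are both $O(dr)$.

We call $M_t$ the *teacher*. The *student* of rank $k$ is the orthogonal projector $\widehat\Pi_t$ onto the top $k$ eigenvectors of $M_t$. Batch PCA uses $A_t=\sum_{s\le t}x_sx_s^T$ in place of $M_t$.

#### 2.1.1 Related Work

The closest earlier analysis we know is that of Eftekhari et al. (2020), who study the block version of the algorithm. Their statistical guarantee is for Gaussian data, depends on a spectral gap at the truncation rank, and needs sufficiently large blocks. Our results allow $b=1$ and arbitrary bounded distributions, and need no gap at rank $r$. Chahlaoui et al. (2003) and Baker et al. (2012) give deterministic analyses, including error estimates in terms of the discarded singular values.

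Other guarantees concern different algorithms. Frequent Directions shrinks every retained eigenvalue at each truncation. With $r$ rows it has covariance error at most $\operatorname{tr}(A_t)/r$ on every stream (Liberty, 2013; Ghashami et al., 2016). Desai et al. (2016) interpolate between it and the incremental SVD, with a guarantee that is lost at the incremental SVD end. Arora et al. (2013) introduce matrix stochastic gradient, which has excess loss $O(\sqrt{k/t})$ but whose iterates may have high rank. Appendix A discusses further work.

### 2.2 Teacher Optimality

Let $D_t=N_t-M_t$ be the piece discarded at time $t$. The total discarded matrix is

$$E_t=\sum_{s\le t}D_s=A_t-M_t .$$

By the Eckart–Young theorem,

$$D_t\succeq0,\qquad D_tM_t=0. \tag{1}$$

The second relation is the first-order condition for the teacher's objective, and it is the reason the student's optimum is unchanged in the matrix model of Xie et al. (2026). We use it twice. In Section 3 it makes a spectral function of the teacher telescope. In Section 4 it gives an exact equation for the loss along each eigenvector of $\Sigma$.

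#### 2.2.1 Notation

The matrix $\Sigma$ has eigenvalues $\lambda_1\ge\cdots\ge\lambda_d$ and orthonormal eigenvectors $v_i$, and $\Pi=\sum_{i\le k}v_iv_i^T$. We write

$$Z_t=A_t-t\Sigma,\qquad \nu_i=\mathbb E\|(xx^T-\Sigma)v_i\|^2,$$

so that $\mathbb E\|Z_tv_i\|^2=t\nu_i$. For matrices, $\|\cdot\|$ is the operator norm. The history through time $t$ is $\mathcal F_t$. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

## 3 THE TEACHER'S ERROR

Our first goal is a bound on $E_t$ that holds at all times. Appendix B contains the proofs for this section.

**Assumption 3.1 (Leverage at level $\varepsilon$).** For given $\varepsilon>0$ and $\rho\ge1$, the vector $\xi=(\Sigma+\varepsilon I)^{-1/2}x$ satisfies

$$\mathbb E\big[\|\xi\|^{2p}\,\xi\xi^T\big]\preceq p!\,\rho^p\;\mathbb E[\xi\xi^T]\qquad\text{for all integers }p\ge1 .$$

If $\|x\|\le1$ and $\varepsilon\le1$, the assumption holds with $\rho=1/\varepsilon$. For centered Gaussian data it holds with $\rho=\max\{1,7d_\varepsilon\}$, where $d_\varepsilon=\sum_i\lambda_i/(\lambda_i+\varepsilon)$.

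**Theorem 3.1 (Uniform covariance error).** There is a universal constant $C_0$ with the following property. Suppose Assumption 3.1 holds, $0<\delta\le1/2$, and

$$r\ge C_0\big(b+\rho\log(\rho/\delta)\big).$$

Then the event

$$\mathcal G=\big\{\|A_t-M_t\|\le\varepsilon t\ \text{ and }\ t\Sigma\preceq2A_t+\varepsilon tI\ \text{ for all }t\ge r\big\}$$

has probability at least $1-\delta$.

For $t\le r$ nothing is discarded. The second condition in $\mathcal G$ concerns only the samples, and we record it for Section 4.

**Corollary 3.1.1.** Let $b=1$ and $0<\delta\le1/2$. Each of the following bounds holds for all $t$ simultaneously, with probability at least $1-\delta$.

1. If $\|x\|\le1$, $\varepsilon\le1$, and $r\ge C\varepsilon^{-1}\log(1/(\varepsilon\delta))$, then $\|A_t-M_t\|\le\varepsilon t$.
2. If $x$ is a centered Gaussian vector, $0<\alpha\le1$, and $r\ge C(k/\alpha)\log(k/(\alpha\delta))$, then
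$$\|A_t-M_t\|\le\frac{\alpha t}{k}\sum_{i>k}\lambda_i .$$

To see the mechanism, let $P$ project onto the kernel of the current teacher. Roughly, a new sample loses its component $Px$, so the error grows at rate $\|P\Sigma P\|$. The teacher vanishes on its kernel, so $PA_tP=PE_tP$. Since $A_t\approx t\Sigma$, the rate of future loss is at most about $\|E_t\|/t$, which is the average rate of past loss. That average is zero at time $r$.

This comparison has no slack, so the proof must keep the multiplicative factor close to one. We show that the corrections are summable over successive doublings of time.

## 4 THE STUDENT'S ERROR

Theorem 3.1 allows $M_t/t$ to stay at distance $\varepsilon$ from $\Sigma$ forever. Standard perturbation bounds would then leave the student with a permanent error. We show that there is none. Appendix C contains the proofs for this section.

### 4.1 Loss Along Leading Directions

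**Theorem 4.1 (Truncation error and sampling error).** Under the hypotheses of Theorem 3.1, suppose $\lambda_i\ge8\varepsilon$. Then for all $t\ge r$,

$$\mathbb E\big[\mathbf 1_{\mathcal G}\|E_tv_i\|^2\big]\le C\Big(\frac{\varepsilon}{\lambda_i}\Big)^2\,\mathbb E\|Z_tv_i\|^2 \tag{2}$$

and

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,v_i^TE_tv_i\big]\le C\,\frac{\varepsilon\nu_i}{\lambda_i^2}\,\log\frac{2t}{r}. \tag{3}$$

The samples carry energy about $t\lambda_i$ in direction $v_i$, and by (3) the teacher discards only a logarithmic amount of it. The reason is that (1) implies

$$t\lambda_i\,D_tv_i=D_t\,(E_tv_i-Z_tv_i). \tag{4}$$

Thus a discarded piece can overlap $v_i$ only through sampling error or through the losses already incurred along $v_i$.

### 4.2 Convergence and Efficiency

Let $\omega=\mathbb E\|xx^T-\Sigma\|_F^2$. When $\lambda_k>\lambda_{k+1}$, define

$$\operatorname{dist}_t=\frac{\|\widehat\Pi_t-\Pi\|_F}{\sqrt2},\qquad
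\mathcal V=\sum_{i\le k<j}\frac{\mathbb E[\langle x,v_i\rangle^2\langle x,v_j\rangle^2]}{(\lambda_i-\lambda_j)^2}.$$

For batch PCA, $\sqrt t\operatorname{dist}_t$ converges in distribution to a variable with second moment $\mathcal V$ (Dauxois et al., 1982).

**Theorem 4.2 (The student recovers batch PCA).** Under the hypotheses of Theorem 3.1, suppose $\lambda_k\ge16\varepsilon$.

1. For all $t\ge r$, without any spectral gap,
$$\mathbb E\big[\mathbf 1_{\mathcal G}\operatorname{tr}\big(\Sigma(\Pi-\widehat\Pi_t)\big)\big]\le\sqrt{\frac{2k\omega}{t}}+\frac{C\log(2t/r)}{t}\sum_{i\le k}\frac{\varepsilon\nu_i}{\lambda_i^2}.$$
If $\|x\|\le1$, the right side is at most $C\sqrt{k/t}$.

2. If $\lambda_k>\lambda_{k+1}$, then $\widehat\Pi_t\to\Pi$ almost surely on $\mathcal G$. Moreover, there are random variables $\zeta_t$ such that
$$\mathbf 1_{\mathcal G}\sqrt t\operatorname{dist}_t\le\zeta_t+o_P(1),\qquad \mathbb E\zeta_t^2\le\Big(1+\frac{C\varepsilon}{\lambda_k}\Big)\mathcal V .$$

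For data in the unit ball, teacher rank $O(\lambda_k^{-1}\log(1/(\lambda_k\delta)))$ therefore suffices for exact convergence, however small the gap is. The first term in part 1 is the usual bound for batch PCA, and truncation adds a term of lower order. Taking $x$ uniform on a finite dataset shows that sampling with replacement recovers the principal components of that dataset.

## 5 LOWER BOUNDS

We now show that the rank and the hypothesis in Theorem 3.1 are both needed. Appendix D contains the proofs. Both theorems take $b=1$.

**Theorem 5.1 (Necessary rank).** Let $k,r\ge1$ and $0<p\le1/(4k)$. There is a distribution on the unit ball with $\lambda_1=\cdots=\lambda_k=p$ and $\lambda_{k+1}\le p/2$ for which the following holds. With probability at least

$$\tfrac14\min\{1,\,ke^{-16pr}\},$$

some $i\le k$ has $M_tv_i=0$ for all $t$. Almost surely on this event, $\liminf_t\|A_t-M_t\|/t\ge p$.

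Take $p=2\varepsilon$ and $k=\lfloor1/(8\varepsilon)\rfloor$. For small $\varepsilon$ and $\delta$, the conclusion of Corollary 3.1.1(1) then requires $r\ge c\varepsilon^{-1}\log(1/(\varepsilon\delta))$, which matches the upper bound. Similarly, for $\delta<1/4$, convergence of the student with probability $1-\delta$ requires $r\ge\log(k/(4\delta))/(16\lambda_k)$ in the worst case.

**Theorem 5.2 (A second moment is not enough).** For every sufficiently large $r$, there are a distribution with $\mathbb E\|x\|^2\le2$ and a rule for breaking ties such that, with probability at least $1/2$,

$$\liminf_{t\to\infty}\frac{\|A_t-M_t\|}{t}\ge\frac{c}{\sqrt{r\log r}} .$$

On this distribution, Frequent Directions has limiting error at most $2/r$. When sample norms vary widely, its shrinkage step gives a polynomial advantage even on i.i.d. data.

## 6 CONCLUSION

We analyzed incremental PCA as a chain of distillations. On i.i.d. data satisfying Assumption 3.1, a teacher of fixed rank has uniformly small covariance error with high probability. A student whose eigenvalues lie above that error level then has the same limit as batch PCA and nearly the same efficiency. For bounded data, we determined the rank needed for a given covariance error up to a constant.

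Several limitations remain. For convergence of the student alone, our upper and lower bounds have the logarithms $\log(1/(\lambda_k\delta))$ and $\log(k/\delta)$, which differ when $k$ and $\delta$ are fixed. Our constants are large, and we report no experiments. We also do not treat online mean subtraction, sampling without replacement, or batches larger than $r/C_0$.

## References

Allen-Zhu, Z., and Li, Y. (2017). First efficient convergence for streaming k-PCA: A global, gap-free, and near-optimal rate. *FOCS*.

Arora, R., Cotter, A., Livescu, K., and Srebro, N. (2012). Stochastic optimization for PCA and PLS. *Allerton*.

Arora, R., Cotter, A., and Srebro, N. (2013). Stochastic optimization of PCA with capped MSG. *NeurIPS*.

Bach, F. (2013). Sharp analysis of low-rank kernel matrix approximations. *COLT*.

Baker, C., Gallivan, K., and Van Dooren, P. (2012). Low-rank incremental methods for computing dominant singular subspaces. *Linear Algebra and its Applications*.

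Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*.

Batson, J., Spielman, D., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*.

Brand, M. (2002). Incremental singular value decomposition of uncertain data with missing values. *ECCV*.

Cardot, H., and Degras, D. (2018). Online principal component analysis in high dimension: Which algorithm to choose? *International Statistical Review*.

Chahlaoui, Y., Gallivan, K., and Van Dooren, P. (2003). Recursive calculation of dominant singular subspaces. *SIAM Journal on Matrix Analysis and Applications*.

Cohen, M., Musco, C., and Pachocki, J. (2016). Online row sampling. *APPROX/RANDOM*.

Dauxois, J., Pousse, A., and Romain, Y. (1982). Asymptotic theory for the principal component analysis of a vector random function. *Journal of Multivariate Analysis*.

Desai, A., Ghashami, M., and Phillips, J. (2016). Improved practical matrix sketching with guarantees. *IEEE TKDE*.

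Eftekhari, A., Hauser, R., and Grammenos, A. (2020). MOSES: A streaming algorithm for linear dimensionality reduction. *IEEE TPAMI*.

Ghashami, M., Liberty, E., Phillips, J., and Woodruff, D. (2016). Frequent Directions: Simple and deterministic matrix sketching. *SIAM Journal on Computing*.

Hall, P., Marshall, D., and Martin, R. (1998). Incremental eigenanalysis for classification. *BMVC*.

Jain, P., Jin, C., Kakade, S., Netrapalli, P., and Sidford, A. (2016). Streaming PCA: Matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. *COLT*.

Levy, A., and Lindenbaum, M. (2000). Sequential Karhunen–Loeve basis extraction and its application to images. *IEEE Transactions on Image Processing*.

Liberty, E. (2013). Simple and deterministic matrix sketching. *KDD*.

Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics & Probability Letters*.

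Ross, D., Lim, J., Lin, R.-S., and Yang, M.-H. (2008). Incremental learning for robust visual tracking. *IJCV*.

Tropp, J. (2011). Freedman's inequality for matrix martingales. *Electronic Communications in Probability*.

Xie, A., Schmidt, L., and Duchi, J. (2026). Two mathematical models of knowledge distillation. *AISTATS*.

# Appendix

## A RELATED WORK CONTINUED

Oja's algorithm attains near-optimal rates with $O(dk)$ memory, given a suitable step-size schedule (Jain et al., 2016; Allen-Zhu and Li, 2017). We do not improve on that memory. Our results concern the truncation algorithm, which has no such schedule.

Several of our tools have earlier sources. Assumption 3.1 is a moment version of the bounded ridge leverage condition used for Nyström approximation (Bach, 2013). Resolvent potentials under rank-one updates are central to Batson et al. (2012) and Cohen et al. (2016). Lemma B.2 uses the matrix supermartingale of Tropp (2011), and removes the dimension by the device of Minsker (2017). The perturbation expansion in Appendix C.3 is the classical one for eigenprojectors, adapted to a perturbation that does not tend to zero.

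## B Deferred proofs for Section 3

### B.1 Two lemmas

For $\theta>0$ and $M\succeq0$, define

$$\psi(M)=\theta M(M+\theta I)^{-1},\qquad B_s=\theta(M_s+\theta I)^{-1}.$$

The matrix $B_s$ is a smoothed projector onto the teacher's kernel. We have $0\preceq\psi(M)\preceq\theta I$ and $0\preceq B_s\preceq I$. Since $\theta^2m/(m+\theta)^2\le\theta/4$ for $m\ge0$, and $A_s=M_s+E_s$,

$$\|B_sA_sB_s\|\le\theta/4+\|E_s\|. \tag{5}$$

**Lemma B.1 (One distillation step).** Let $U_s=\psi(N_s)-\psi(M_{s-1})$. Then

$$0\preceq U_s\preceq B_{s-1}x_sx_s^TB_{s-1},\qquad U_s\preceq\theta I,$$

$$\psi(D_s)=\psi(M_{s-1})-\psi(M_s)+U_s,\qquad D_s\preceq\big(1+\|D_s\|/\theta\big)\,\psi(D_s).$$

*Proof.* Write $\psi(M)=\theta I-\theta^2(M+\theta I)^{-1}$. The Sherman–Morrison formula gives

$$U_s=\frac{B_{s-1}x_sx_s^TB_{s-1}}{1+x_s^T(M_{s-1}+\theta I)^{-1}x_s}.$$

Also $U_s\preceq\psi(N_s)\preceq\theta I$. By (1), the matrices $M_s$ and $D_s$ have orthogonal ranges. Since $\psi(0)=0$, this gives $\psi(N_s)=\psi(M_s)+\psi(D_s)$. The last claim follows from the scalar identity $m=(1+m/\theta)\psi(m)$. ∎

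**Lemma B.2 (Concentration).** Let $y_1,\ldots,y_n$ be adapted random vectors, and let $K_s=\mathbb E[y_sy_s^T\mid\mathcal F_{s-1}]$. Suppose that

$$\mathbb E\big[\|y_s\|^{2p}y_sy_s^T\mid\mathcal F_{s-1}\big]\preceq p!\,R^pK_s\qquad\text{for all integers }p\ge1.$$

Fix $0<\eta\le1/2$, $L\ge2$, and a sign. With probability at least $1-ne^{-L}$, for all $t\le n$,

$$\pm\sum_{s\le t}(y_sy_s^T-K_s)\preceq\eta\sum_{s\le t}K_s+\frac{RL}{\eta}I .$$

*Proof.* Taking traces with $p=1$ and using Jensen's inequality gives $\operatorname{tr}K_s\le R$. Put $a=\eta/R$. Expanding the exponential,

$$\mathbb E\big[e^{\pm ay_sy_s^T}\mid\mathcal F_{s-1}\big]\preceq I\pm aK_s+\sum_{q\ge2}\frac{a^qR^{q-1}}{q}K_s\preceq I+(\pm a+a\eta)K_s .$$

The logarithm is operator monotone, so the logarithm of the left side is at most $(\pm a+a\eta)K_s$.

Lieb's concavity theorem implies $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\log\mathbb Ee^X}$ for fixed symmetric $H$ and random symmetric $X$ (Tropp, 2011). Hence $\operatorname{tr}e^{W_t}$ is a supermartingale starting at $d$, where

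$$W_t=a\sum_{s\le t}\big[\pm(y_sy_s^T-K_s)-\eta K_s\big].$$

Let $\tau$ be the first time that $\lambda_{\max}(W_t)\ge L$, or $n$ if there is no such time. Optional stopping gives

$$\mathbb E\operatorname{tr}(e^{W_\tau}-I-W_\tau)\le-\mathbb E\operatorname{tr}W_\tau\le a\eta nR\le n/4 .$$

The function $e^w-1-w$ is nonnegative, and is at least $e^L/2$ for $w\ge L\ge2$. Markov's inequality completes the proof. ∎

### B.2 Proof of Theorem 3.1

For $j\ge0$, epoch $j$ consists of the times in $(T_j,2T_j]$. Set

$$T_j=2^jr,\qquad \eta_j=\frac{2^{-j/4}}{60},\qquad L_j=\log\frac{2^{j+3}T_j^2}{\delta},\qquad \theta_j=\eta_j\varepsilon T_j .$$

We have $9\sum_j\eta_j<1$ and $L_j\le(j+1)L_0\le2^{1+j/2}L_0$. If $C_0$ is large enough, the hypothesis on $r$ implies $r\ge43200(b+\rho L_0)$. Therefore

$$6(b+\rho L_j)\le\eta_j^2T_j\qquad\text{for all }j. \tag{6}$$

Within an epoch we drop the subscript $j$, and we define $\psi$ and $B_s$ with $\theta=\theta_j$.

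**Three concentration events.** First apply Lemma B.2 to $\xi_1,\ldots,\xi_{2T}$ with the minus sign. Conjugating by $(\Sigma+\varepsilon I)^{1/2}$ gives

$$(1-\eta)s\Sigma\preceq A_s+\frac{\rho L}{\eta}(\Sigma+\varepsilon I)\qquad(s\le2T).$$

By (6), $\rho L/\eta\le\eta s$ when $s\ge T/2$. Thus

$$(1-2\eta)s\Sigma\preceq A_s+\eta\varepsilon sI\qquad(T/2\le s\le2T). \tag{7}$$

Second, apply the lemma to each window of $b$ samples ending in the epoch, with the plus sign and with $1/2$ in place of $\eta$. Since $\mathbb E[\xi\xi^T]\preceq I$,

$$\Big\|\sum_{i=s-b+1}^s\xi_i\xi_i^T\Big\|\le2(b+\rho L)\qquad(T<s\le2T). \tag{8}$$

Third, for $T<s\le2T$ let

$$y_s=\mathbf 1\{\|B_{s-1}\Sigma B_{s-1}\|\le2\varepsilon\}\,B_{s-1}x_s .$$

Then $y_s=Q_s\xi_s$ for an $\mathcal F_{s-1}$-measurable matrix $Q_s$ with $\|Q_s\|^2\le3\varepsilon$. So the lemma applies with $R=3\varepsilon\rho$. Using (6),

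$$\sum_{s=T+1}^ty_sy_s^T\preceq(1+\eta)\sum_{s=T}^{t-1}B_s\Sigma B_s+\frac{\eta\varepsilon T}{2}I\qquad(T<t\le2T). \tag{9}$$

The total failure probability in epoch $j$ is at most

$$(2T+Tb+T)e^{-L}\le4T^2e^{-L}=2^{-j-1}\delta.$$

From now on assume that (7)–(9) hold in every epoch. The second condition in $\mathcal G$ follows from (7).

**Induction.** Put $f_t=\|E_t\|/(\varepsilon t)$. For $t\le r$ we have $f_t=0$. We prove by induction on $t$ that

$$f_t\le f_{T_j}+9\eta_j\qquad(T_j<t\le2T_j). \tag{10}$$

Summing (10) over epochs gives $f_t\le1$, which is the first condition in $\mathcal G$. In proving (10) at time $t$, we may thus assume $f_s\le1$ for all $s<t$.

For $T\le s<t$, equations (5) and (7) give

$$\|B_s\Sigma B_s\|\le\frac{\varepsilon\,(f_s+5\eta/4)}{1-2\eta}\le2\varepsilon. \tag{11}$$

Hence $y_s=B_{s-1}x_s$ for $T<s\le t$.

Next we bound $D_s$ for $T<s\le t$. It vanishes unless $b$ divides $s$. In that case $M_{s-b}$ has rank at most $r$, and $s-b\ge T/2$. Let $P$ project onto the kernel of $M_{s-b}$. Then $PA_{s-b}P=PE_{s-b}P$, so (7) gives $\|P\Sigma P\|\le2\varepsilon$.

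Now $\|D_s\|$ is the $(r+1)$-st eigenvalue of $N_s=M_{s-b}+A_s-A_{s-b}$, and the range of $P$ has codimension at most $r$. The Courant–Fischer theorem, (8), and (6) give

$$\|D_s\|\le\|P(A_s-A_{s-b})P\|\le2(b+\rho L)\,\|P(\Sigma+\varepsilon I)P\|\le6\varepsilon(b+\rho L)\le\eta\theta .$$

Lemma B.1 therefore gives $D_s\preceq(1+\eta)\psi(D_s)$. Summing and telescoping,

$$E_t\preceq E_T+(1+\eta)\Big(\theta I+\sum_{s=T+1}^ty_sy_s^T\Big).$$

Insert (9) and (11), and use $(1+\eta)^2/(1-2\eta)\le1+5\eta$. This yields

$$tf_t\le Tf_T+\tfrac32(1+\eta)\eta T+(1+5\eta)\sum_{s=T}^{t-1}\Big(f_s+\frac{5\eta}4\Big)\le Tf_T+\sum_{s=T}^{t-1}f_s+9\eta T,$$

where the last step uses $f_s\le1$, $t-T\le T$, and $\eta\le1/60$. By the induction hypothesis, each $f_s$ in the sum is at most $f_T+9\eta$. The right side is therefore at most $t(f_T+9\eta)$, which proves (10). ∎

### B.3 Proof of Corollary 3.1.1

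If $\|x\|\le1$, then $\|\xi\|^2\le1/\varepsilon$, and part 1 follows.

For Gaussian data, $\|\xi\|^2$ is a weighted sum of squared standard normal variables with total weight $d_\varepsilon$. Minkowski's inequality gives

$$\mathbb E\|\xi\|^{4p}\le d_\varepsilon^{2p}(4p-1)!!\le\big((4d_\varepsilon)^p\,p!\big)^2 .$$

By Cauchy–Schwarz, for every vector $u$,

$$\mathbb E\big[\|\xi\|^{2p}\langle\xi,u\rangle^2\big]\le\sqrt3\,(4d_\varepsilon)^p\,p!\;\mathbb E\langle\xi,u\rangle^2\le p!\,(7d_\varepsilon)^p\,\mathbb E\langle\xi,u\rangle^2 .$$

Take $\varepsilon=(\alpha/k)\sum_{i>k}\lambda_i$. If $\varepsilon=0$, nothing is ever discarded. Otherwise $d_\varepsilon\le k+k/\alpha\le2k/\alpha$, and Theorem 3.1 applies. ∎

## C Deferred proofs for Section 4

### C.1 A martingale measured by the discarded pieces

The piece $D_s$ is correlated with the sampling error $Z_s$. The next lemma shows that this correlation costs only a constant factor.

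**Lemma C.1.** Let $z_s=\sum_{i\le s}\phi(x_i)$, where $\phi$ is $\mathbb R^d$-valued, $\mathbb E\phi(x)=0$, and $\mathbb E\|\phi(x)\|^2=\nu$. For every integer $T\ge r$,

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{s=T+1}^{2T}z_s^TD_sz_s\Big]\le48\,\varepsilon T^2\nu .$$

*Proof.* Let $\mathcal G_s\in\mathcal F_s$ be the event that the conditions defining $\mathcal G$ hold through time $s$. Use Lemma B.1 with $\theta=2\varepsilon T$. For $T\le s\le2T$, on $\mathcal G_s$ we have $\|D_s\|\le\|E_s\|\le\theta$, so $D_s\preceq2\psi(D_s)$. By (5), on the same event,

$$\|B_s\Sigma B_s\|\le\frac2s\Big(\frac\theta4+\varepsilon s\Big)+\varepsilon\le4\varepsilon .$$

Put $q_s=z_s^T\psi(M_s)z_s\ge0$. Lemma B.1 gives

$$z_s^T\psi(D_s)z_s=z_s^T\psi(M_{s-1})z_s+z_s^TU_sz_s-q_s .$$

Given $\mathcal F_{s-1}$, the first term on the right has mean at most $q_{s-1}+\theta\nu$. The second satisfies

$$z_s^TU_sz_s\le2\langle B_{s-1}x_s,z_{s-1}\rangle^2+2\theta\|\phi(x_s)\|^2 .$$

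On $\mathcal G_{s-1}$, its conditional mean is therefore at most $8\varepsilon\|z_{s-1}\|^2+2\theta\nu$. Since $\mathbb E\|z_{s-1}\|^2\le2T\nu$ and $\mathcal G_s\subseteq\mathcal G_{s-1}$,

$$\mathbb E\big[\mathbf 1_{\mathcal G_{s-1}}z_s^T\psi(D_s)z_s\big]\le\mathbb E[\mathbf 1_{\mathcal G_{s-1}}q_{s-1}]-\mathbb E[\mathbf 1_{\mathcal G_s}q_s]+22\,\varepsilon T\nu .$$

Sum over $T<s\le2T$, use $\mathbb Eq_T\le2\varepsilon T^2\nu$, and multiply by two. ∎

### C.2 Proof of Theorem 4.1

Write $v=v_i$, $w_s=E_sv$, $z_s=Z_sv$, and $\gamma=2\varepsilon/\lambda_i\le1/4$. We have $M_sv=s\lambda_iv+z_s-w_s$. Multiplying by $D_s$ and using (1) proves (4). Since $D_sv=w_s-w_{s-1}$, taking the inner product of (4) with $v$ gives

$$s\lambda_i\,v^TD_sv=\langle w_s-w_{s-1},w_s\rangle-v^TD_sz_s. \tag{12}$$

Work on $\mathcal G$, and keep the epochs $T_j=2^jr$. Define

$$a_j=v^T(E_{2T_j}-E_{T_j})v,\qquad h_j=\sqrt{2\varepsilon T_ja_j},\qquad H_j=\sum_{l\le j}h_l,$$

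$$g_j=\Big(\frac1{2\varepsilon T_j}\sum_{s=T_j+1}^{2T_j}z_s^TD_sz_s\Big)^{1/2},$$

with $H_{-1}=0$. For $X\succeq0$ we have $\|Xv\|^2\le\|X\|\,v^TXv$. Since $w_r=0$, it follows that for $t$ in epoch $j$,

$$\|w_t-w_{T_j}\|\le h_j,\qquad\|w_t\|\le H_j,\qquad\sum_{s=T_j+1}^{2T_j}\|D_sv\|^2\le h_j^2 .$$

Sum (12) over epoch $j$, writing $T=T_j$. The left side is at least $T\lambda_ia_j=h_j^2/\gamma$. The first terms on the right sum to

$$\langle w_{2T}-w_T,w_T\rangle+\tfrac12\|w_{2T}-w_T\|^2+\tfrac12\sum_s\|D_sv\|^2\le h_jH_{j-1}+h_j^2=h_jH_j .$$

By Cauchy–Schwarz, the second terms sum to at most $h_jg_j$ in absolute value. Hence

$$h_j\le\gamma\,(H_j+g_j). \tag{13}$$

Equivalently, $(1-\gamma)H_j\le H_{j-1}+\gamma g_j$. Iterating, for $t$ in epoch $J$,

$$\|E_tv\|\le H_J\le\gamma\sum_{j\le J}(4/3)^{J-j+1}g_j. \tag{14}$$

Lemma C.1 gives $\mathbb E[\mathbf 1_{\mathcal G}g_j^2]\le24T_j\nu_i$. Because $4/3<\sqrt2$, Minkowski's inequality applied to (14) yields

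$$\mathbb E[\mathbf 1_{\mathcal G}H_J^2]\le C\gamma^2T_J\nu_i .$$

This proves (2). Since $h_j\le H_j$, it also gives

$$\mathbb E[\mathbf 1_{\mathcal G}a_j]\le C\gamma^2\nu_i/\varepsilon\le C\varepsilon\nu_i/\lambda_i^2.$$

Summing over the $J+1\le\log_2(2t/r)$ epochs proves (3). ∎

### C.3 Proof of Theorem 4.2

Assumption 3.1 with $p=1$ implies $\rho\ge\mathbb E\|\xi\|^2\ge16k/17$. In particular $r\ge k$.

**Part 1.** Since $M_t\preceq A_t$ and the student is optimal for the teacher,

$$\operatorname{tr}(A_t\widehat\Pi_t)\ge\operatorname{tr}(M_t\widehat\Pi_t)\ge\operatorname{tr}(M_t\Pi)=\operatorname{tr}(A_t\Pi)-\operatorname{tr}(E_t\Pi).$$

Substituting $A_t=t\Sigma+Z_t$ gives

$$t\operatorname{tr}\big(\Sigma(\Pi-\widehat\Pi_t)\big)\le\sqrt{2k}\,\|Z_t\|_F+\sum_{i\le k}v_i^TE_tv_i .$$

Now use $\mathbb E\|Z_t\|_F\le\sqrt{t\omega}$ and (3). If $\|x\|\le1$, then $\omega\le1$ and $\nu_i\le\lambda_i$. The second term of the stated bound is then at most $Ck\log(2t/r)/t\le C\sqrt{k/t}$, because $k\le r\le t$.

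**Part 2: convergence.** All statements below are on $\mathcal G$, and the constants in $O_P$ may depend on the distribution. Let $V=[v_1,\ldots,v_k]$ and $V_\perp=[v_{k+1},\ldots,v_d]$, and put

$$F=M_t/t-\Sigma=(Z_t-E_t)/t.$$

For $i\le k$,

$$(I-\widehat\Pi_t)Fv_i=(M_t/t-\lambda_iI)(I-\widehat\Pi_t)v_i .$$

On the range of $I-\widehat\Pi_t$, the eigenvalues of $M_t/t$ are at most the $(k+1)$-st eigenvalue of $A_t/t$, which tends to $\lambda_{k+1}$. So almost surely, for all large $t$,

$$\operatorname{dist}_t=\|(I-\widehat\Pi_t)V\|_F\le\frac{2\|FV\|_F}{\lambda_k-\lambda_{k+1}} .$$

By (3), the series $\sum_jv_i^TE_{T_j}v_i/T_j$ converges almost surely. As $E_t$ is increasing, $v_i^TE_tv_i/t\to0$. Together with $\|E_tv_i\|^2\le\varepsilon t\,v_i^TE_tv_i$ and $Z_t/t\to0$, this gives $FV\to0$, and hence $\widehat\Pi_t\to\Pi$. By (2), both $FV$ and $\operatorname{dist}_t$ are $O_P(t^{-1/2})$.

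**Part 2: expansion.** Let $Y=V_\perp^T\widehat\Pi_tV$, with entries $Y_{ji}$ for $i\le k<j$ and columns $Y_i$. Since $\|I-V^T\widehat\Pi_tV\|\le\operatorname{dist}_t^2$,

$$\widehat\Pi_tV=V+V_\perp Y+O_P(1/t),\qquad \operatorname{dist}_t=\|Y\|_F+O_P(1/t).$$

The projector $\widehat\Pi_t$ commutes with $\Sigma+F$, so

$$(\lambda_i-\lambda_j)Y_{ji}=v_j^TF\widehat\Pi_tv_i-v_j^T\widehat\Pi_tFv_i .$$

The last term is $O_P(1/t)$, as is $Z_tV_\perp Y/t$. Also $\|F\|=O_P(1)$. Therefore

$$t(\lambda_i-\lambda_j)Y_{ji}=v_j^TZ_tv_i-v_j^TE_tv_i-v_j^TE_tV_\perp Y_i+O_P(1). \tag{15}$$

Call an index $j$ *large* if $\lambda_j\ge8\varepsilon$, and *small* otherwise. For large $j$, Theorem 4.1 and Cauchy–Schwarz show that the two terms of (15) containing $E_t$ are $O_P(\log t)$ and $O_P(1)$. For small $j$, we have $\lambda_i-\lambda_j\ge\lambda_i/2$.

Define $Y^0_{ji}=v_j^TZ_tv_i/(t(\lambda_i-\lambda_j))$, so that $t\,\mathbb E\|Y^0\|_F^2=\mathcal V$. Using $\|E_t\|\le\varepsilon t$ in (15), we obtain

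$$\Big(1-\frac{2\varepsilon}{\lambda_k}\Big)\|Y\|_F\le\|Y^0\|_F+\frac2t\Big(\sum_{i\le k}\frac{\|E_tv_i\|^2}{\lambda_i^2}\Big)^{1/2}+o_P(t^{-1/2}). \tag{16}$$

**Part 2: comparison with $\mathcal V$.** Fix $i\le k$. Split $z_s=Z_sv_i$ into its projections $z_s'$ and $z_s''$ onto the small and the large eigenvectors, respectively. The quantity $g_l$ in (14) is a seminorm of the sequence $(z_s)$, so $g_l\le g_l'+g_l''$. Accordingly, (14) gives $\|E_tv_i\|\le R_i'+R_i''$.

Apply Lemma C.1 to $z_s'$ and sum as in Appendix C.2. This gives

$$\mathbb E[\mathbf 1_{\mathcal G}(R_i')^2]\le C\Big(\frac\varepsilon{\lambda_i}\Big)^2t\,\nu_i',\qquad \nu_i'=\sum_{j\text{ small}}\mathbb E[\langle x,v_i\rangle^2\langle x,v_j\rangle^2].$$

Every small index exceeds $k$, so $\sum_{i\le k}\nu_i'/\lambda_i^2\le\mathcal V$.

For the other part,

$$(g_l'')^2\le\frac{\max_{s\le2T_l}\|z_s\|^2}{2\varepsilon T_l}\sum_{j\text{ large}}v_j^TE_{2T_l}v_j .$$

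Doob's maximal inequality, Cauchy–Schwarz, and (3) give $\mathbb E[\mathbf 1_{\mathcal G}g_l'']=O(\sqrt{l+1})$. For $t$ in epoch $J$, it follows that $\mathbb E[\mathbf 1_{\mathcal G}R_i'']=O((4/3)^J)=o(\sqrt t)$.

By (16), we may therefore take

$$\zeta_t=\Big(1-\frac{2\varepsilon}{\lambda_k}\Big)^{-1}\bigg[\sqrt t\,\|Y^0\|_F+\frac{2\cdot\mathbf 1_{\mathcal G}}{\sqrt t}\Big(\sum_{i\le k}\frac{(R_i')^2}{\lambda_i^2}\Big)^{1/2}\bigg].$$

Minkowski's inequality gives $(\mathbb E\zeta_t^2)^{1/2}\le(1+C\varepsilon/\lambda_k)\sqrt{\mathcal V}$. Squaring and using $\varepsilon/\lambda_k\le1/16$ completes the proof. ∎

## D Deferred proofs for Section 5

Both proofs use the fact that each of the top $r$ eigenvalues of $M_t$ is nondecreasing in $t$. This holds because $N_t\succeq M_{t-1}$ and truncation preserves those eigenvalues.

### D.1 Proof of Theorem 5.1

Let $n=\max\{2r,\lceil2/p\rceil\}$. For each $i\le k$, let $x=e_i/\sqrt2$ with probability $2p$. With the remaining probability, which is at least $1/2$, let $x$ be uniform on $n$ further basis vectors, called *fillers*. The eigenvalues are as claimed, with $v_i=e_i$ for $i\le k$.

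A filler appearing for the first time is orthogonal to all earlier samples, so it adds an eigenvalue equal to one. Once $r$ distinct fillers have appeared, the teacher permanently has $r$ eigenvalues that are at least one.

Suppose $e_i/\sqrt2$ has not appeared by then. All other samples are orthogonal to it. By induction, each later appearance creates the smallest positive eigenvalue, $1/2$, and is discarded at once. Thus $M_te_i=0$ for all $t$, and $\|E_t\|/t\ge e_i^TA_te_i/t\to p$.

To bound the probability of this event, let samples arrive according to a Poisson process of rate one. Until $r$ distinct fillers have appeared, new fillers arrive at rate at least $1/4$. By Markov's inequality, $r$ of them appear by time $8r$ with probability at least $1/2$. Independently, some $e_i/\sqrt2$ is absent until time $8r$ with probability

$$1-(1-e^{-16pr})^k\ge\tfrac12\min\{1,ke^{-16pr}\}.$$

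Multiplying the two probabilities proves the theorem. ∎

### D.2 Proof of Theorem 5.2

Let $m=\lceil\sqrt{40r\log r}\rceil$, which is at most $r$ for large $r$. Work in $\mathbb R^r\oplus\mathbb R^m$. With probability $1-p$, let $x$ be a uniformly random basis vector of $\mathbb R^r$. With probability $p$, let $x=u/\sqrt p$, where $u$ is uniform on the unit sphere of $\mathbb R^m$; call such a sample *rare*. Then $\mathbb E\|x\|^2\le2$, and $\Sigma$ equals $I/m$ on $\mathbb R^m$.

Break ties so that the discarded eigenvector is a basis vector of $\mathbb R^r$ or lies in $\mathbb R^m$. The teacher is then always the direct sum of a diagonal matrix and an $m\times m$ block.

Let $\tau_n$ be the time of the $n$-th rare sample. The running fraction of rare samples is a reverse martingale with mean $p$. By its maximal inequality, with probability at least $0.9$,

$$\tau_n\ge n/(10p)\qquad\text{for all }n.$$

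Choose $p\le1/(40r)$ so small that, with probability at least $0.9$, each basis vector of $\mathbb R^r$ appears at least $t/(2r)$ times before every time $t\ge1/(10p)$. This is possible by a Chernoff bound and a union bound over $t$. Assume that both events occur.

Nothing is discarded before $\tau_1$. From time $\tau_1-1$ on, the teacher therefore has $r$ eigenvalues that are at least two. A basis vector that has been discarded can return only with eigenvalue one, and is then discarded again. So every nonzero diagonal entry equals the full count of its basis vector. At time $\tau_n$, this count is at least $n/(20pr)$.

Suppose the teacher's $m\times m$ block first reaches rank $m$ at time $\tau_n$, with sample $u_n/\sqrt p$. Then $n\ge m$, and the eigenvalue discarded at that time must be a diagonal entry. Let $w_n$ be a unit vector in the kernel of the block just before this sample. After the sample is added, the smallest eigenvalue of the block is at most $\langle u_n,w_n\rangle^2/p$. It is also at least the discarded entry, so

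$$\langle u_n,w_n\rangle^2\ge\frac n{20r}.$$

The vector $u_n$ is independent of the past. For a fixed unit vector $w$, we have $\Pr[|\langle u,w\rangle|\ge a]\le2e^{-ma^2/2}$ (Ball, 1997). The probability that the last display holds for some $n\ge m$ is therefore at most

$$\sum_{n\ge m}2e^{-mn/(40r)}\le2e^{-m^2/(40r)}\Big(1+\frac{40r}m\Big)\le\frac2r+\frac{80}m,$$

which is below $0.1$ for large $r$.

With probability at least $0.7$, the block is thus singular at all times. Then $\|E_t\|$ is at least the smallest eigenvalue of the restriction of $A_t$ to $\mathbb R^m$. By the strong law of large numbers, that eigenvalue divided by $t$ tends to $1/m$. ∎
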